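\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\lca}{\mathrm{LCA}}
\newcommand{\cost}{\mathrm{cost}}

\title{Hierarchical Clustering: Admissibility One Clique at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An objective function for hierarchical clustering is \emph{admissible} if, on
every input that comes from an ultrametric, its optimal trees are exactly the
trees that generate the input. \citet{CKMM} characterized the admissible
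objectives in a broad family containing that of \citet{Das}. Their proof is an
induction that compares two trees through a third, built by intersecting their
top cuts.

We give a direct proof of the full characterization. An ultrametric input is a
non-negative combination of cliques, and a tree is optimal for one such clique
exactly when it has the clique as a cluster. The generating trees are therefore
the trees that minimize all terms at once. We also give a short proof of the
same authors' $\frac{27}{4}\phi$ guarantee for recursive $\phi$-approximate
sparsest cut.
\end{abstract}

\section{Introduction}

A \emph{hierarchical clustering} arranges datapoints as the leaves of a binary
tree, so that each node stands for the cluster of points below it. Given
pairwise similarities, one would like similar points to stay together until far
down the tree. \citet{Das} made this an optimization problem: each split pays
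the total similarity that it cuts, multiplied by the size of the cluster being
split.

\subsubsection*{Which Objectives Recover the Ground Truth?}

\citet{CKMM} allow an arbitrary multiplier $g(a,b)$, where $a$ and $b$ are the
sizes of the two sides of the split. They test such an objective on similarities
that come from an ultrametric, where the correct answers, the
\emph{generating trees}, are known. The objective is \emph{admissible} if its
minimizers are always exactly these trees. Their main theorem says that this
happens if and only if all trees tie on a unit-weight clique and $g$ is
symmetric and strictly increasing.

The substance of the theorem is that these conditions suffice. The original
proof is by induction on the number of vertices. It intersects the root cut of
an arbitrary tree with that of a generating tree, normalizes the subtrees using
the inductive hypothesis, and builds a third tree from the four intersections.
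It then expands a difference of costs until the clique terms cancel. Equality
must be traced through each step, and empty intersections form further cases.

Our proof leaves the tree fixed and decomposes the \emph{input}, in which the
cost is linear. Thresholding the similarities writes the input as a non-negative
combination of cliques. On a clique $S$, deleting the leaves outside $S$ can
only lower the cost of a tree, since $g$ is increasing. After the deletion the
cost no longer depends on the tree, since all trees tie on a clique. This gives
a lower bound, which is attained exactly when $S$ is a cluster. Summing over the
cliques proves the theorem.

\subsection{Summary of Contributions}

\begin{itemize}
\item Admissible objectives. We prove the characterization in full
(Theorem~\ref{thm:main}): both directions, for every real-valued $g$, with ties
and zero weights allowed. Sufficiency rests on a single term-by-term inequality,
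which also identifies all minimizers. There is no induction on the input and no
exchange of subtrees. The dissimilarity version follows by complementing the
weights (Corollary~\ref{cor:dis}).
\item Recursive sparsest cut. As a supplement, we prove the principal
approximation result of the same paper, with the same constant
(Theorem~\ref{thm:rsc}). Here the ingredients are known, and our contribution is
only to combine them into one short double count.
\end{itemize}
Neither proof invokes any outside result.

\subsection{Related Work}

Theorems~\ref{thm:main} and~\ref{thm:rsc} are Theorems~3.4 and~4.1 of
\citet{CKMM}; our numbering and comparisons refer to the arXiv version of that
paper. The necessity half of Theorem~\ref{thm:main} was already easy, and we
keep their argument with a slightly simpler test input. For the sufficiency
half, we know of no earlier proof for general $g$ other than their induction.
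\citet{AT} quote the theorem in order to study polynomial $g$, and use the same
four-set induction to prove an analogue in which the total weight of a cut is
replaced by its largest weight.

The closest precursor of our argument is the treatment of planted partitions by
\citet[Lemmas~2 and~4, Corollary~5]{Das}, for $g(a,b)=a+b$. He subtracts a
multiple of the complete graph from the input, and improves a tree by
restricting it to the components that remain. Our proof can be seen as doing
this at every threshold at once, for general $g$, and using the restriction only
as a lower bound. Also for $g(a,b)=a+b$, \citet[Claim~1, Theorem~4]{WW} rewrite
the cost as a sum over triples of vertices and show that on ultrametric inputs
all triples can be optimized together. That decomposition relies on the
particular form of $g$. The description of an ultrametric by nested threshold
partitions is classical \citep{Joh,CM}.

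\paragraph{On recursive sparsest cut.}
\citet{Das} proved an $O(\phi\log n)$ guarantee. It was improved independently
to $8\phi$ by \citet{CC} and to $\frac{27}{4}\phi$ by \citet{CKMM}.
Section~\ref{sec:rsc} borrows from all three. The balanced cut is from
\citet[Lemma~11]{Das}. Charging the size of the smaller side and telescoping is
from \citet[Claims~2.2 and~2.5]{CC}. The budget for each edge is that of
\citet[Lemma~4.2]{CKMM}. Combining them removes both the level partitions of the
second paper and the inductive case analysis of the third.

\section{Preliminaries}

\subsection{Notation}

An \emph{input} is a finite set $V$, with $|V|\ge2$, and a weight $w(x,y)\ge0$
for every unordered pair of distinct vertices; a missing edge has weight $0$. We
write $w(F)$ for the total weight of a set $F$ of pairs, and
$w(A,B)=\sum_{x\in A,y\in B}w(x,y)$ for disjoint $A,B\subseteq V$. For
$S\subseteq V$, the \emph{clique} $\one_S$ gives weight $1$ to the pairs inside
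$S$ and weight $0$ to all other pairs.

A \emph{tree} on $V$ is a rooted binary tree with leaf set $V$ and ordered
children. The set $V(N)$ of leaves at or below a node $N$ is a \emph{cluster} of
the tree. If $N$ is internal, $A_N$ and $B_N$ denote the clusters of its left
and right child. We write $\lca_T$ for the lowest common ancestor in $T$, and
$(T_1,T_2)$ for the tree with left subtree $T_1$ and right subtree $T_2$. If
$|S|\ge2$ and $N=\lca_T(S)$, then $S\subseteq V(N)$ and $S$ meets both $A_N$ and
$B_N$.

\subsection{Ultrametrics and Their Blocks}

An \emph{ultrametric} is a metric $d$ with $d(x,y)\le\max\{d(x,z),d(z,y)\}$ for
all $x,y,z$.

\begin{definition}[Ground-Truth Input, Generating Tree]\label{def:gt}
An input $w$ is a (similarity) \emph{ground-truth input} if $w(x,y)=f(d(x,y))$
for an ultrametric $d$ on $V$ and a non-increasing $f:\R_{\ge0}\to\R_{\ge0}$. A
tree $T$ is \emph{generating} for $w$ if its internal nodes have labels
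$W(N)\ge0$, non-decreasing along every path away from the root, such that
$w(x,y)=W(\lca_T(x,y))$ for all $x\ne y$.
\end{definition}

Let $w$ be a ground-truth input, and let $t_1<\dots<t_m$ be its values. For
distinct $x,y,z$ we have $w(x,y)\ge\min\{w(x,z),w(z,y)\}$, so
``$x=y$ or $w(x,y)\ge t_i$'' is an equivalence relation. Let $\calP_i$ be the
partition of $V$ into its classes. Then $\calP_1=\{V\}$, and $\calP_{i+1}$
refines $\calP_i$. We call the members of these partitions the \emph{blocks} of
$w$. The next fact is the usual correspondence between ultrametrics and
dendrograms.

\begin{fact}\label{fact:blocks}
Some tree has every block of $w$ as a cluster. The trees with this property are
exactly the generating trees for $w$.
\end{fact}

\begin{proof}
To build such a tree, start from single leaves and, for $i=m,\dots,1$, join the
current trees inside each class of $\calP_i$ into one, two at a time.

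Let $T$ be generating, let $S\in\calP_i$ have at least two elements, and put
$N=\lca_T(S)$. Since $S$ meets $A_N$ and $B_N$, we have $W(N)\ge t_i$. So every
pair inside $V(N)$ has weight at least $t_i$, and $V(N)=S$.

Conversely, let every block be a cluster of $T$, and define $W(N)$ as the least
weight of a pair inside $V(N)$. This is non-decreasing away from the root. If
$w(x,y)=t_i$, the class of $\calP_i$ containing $x$ and $y$ is a cluster, so it
contains $V(\lca_T(x,y))$. Hence $W(\lca_T(x,y))=t_i$.
\end{proof}

\section{Admissible Objectives: A Proof by Linearity}\label{sec:main}

\subsection{The Cost Functions}

Fix a real-valued function $g$ on pairs of positive integers. The cost of a tree
$T$ on an input $w$ is
\begin{equation}\label{eq:cost}
\Gamma(T;w)=\sum_{N}w(A_N,B_N)\,g(|A_N|,|B_N|),
\end{equation}
where $N$ ranges over the internal nodes of $T$. It is linear in $w$.

\begin{definition}[Admissibility]
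The cost $\Gamma$ is \emph{admissible} if, for every ground-truth input $w$, the
trees minimizing $\Gamma(\,\cdot\,;w)$ are exactly the generating trees for $w$.
\end{definition}

\begin{remark}
\citet{CKMM} state this definition for \emph{minimal} ultrametrics, in which
different distances between distinct vertices give different weights. One might
also insist on positive weights. The proof below covers each convention: its
``only if'' part uses only positive inputs with minimal ultrametrics, and its
``if'' part treats all ground-truth inputs.
\end{remark}

\subsection{The Characterization}

\begin{theorem}[\citealp{CKMM}]\label{thm:main}
The cost $\Gamma$ is admissible if and only if the following hold.
\begin{enumerate}
\item For every $V$, all trees $T$ on $V$ have the same cost $\Gamma(T;\one_V)$.
\item $g(a,b)=g(b,a)$ for all $a,b\ge1$.
\item $g(a+1,b)>g(a,b)$ for all $a,b\ge1$.
\end{enumerate}
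\end{theorem}

Under condition~1 we write $\kappa(|V|)$ for the common cost, and set
$\kappa(1)=0$.

\begin{proof}
\underline{Only If Part}: The clique $\one_V$ comes from the ultrametric with
all non-zero distances equal to $1$, and the labels $W\equiv1$ make every tree
generating. This gives condition~1. Swapping root subtrees with $a$ and $b$
leaves changes the cost on $\one_V$ by $ab\,(g(b,a)-g(a,b))$, which gives
condition~2.

For condition~3, let $V$ be the disjoint union of $A$, $B$ and $\{z\}$, with
$|A|=a$ and $|B|=b$, and let $w=\one_V+\one_{A\cup B}$. This input comes from
the ultrametric with distance $1$ inside $A\cup B$ and distance $2$ to $z$. Take
any trees $T_A$ on $A$ and $T_B$ on $B$. The tree $T=((T_A,T_B),z)$ is
generating, with label $1$ at the root and $2$ elsewhere. The tree
$T'=((T_A,z),T_B)$ is not, since its root separates pairs of both weights. The
two trees tie on $\one_V$, so
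\[
0<\Gamma(T';w)-\Gamma(T;w)=ab\,\bigl(g(a+1,b)-g(a,b)\bigr).
\]

\noindent\underline{If Part}: We use the following lemma about a single clique,
which is proved just below.

\begin{lemma}\label{lem:clique}
Assume conditions 1--3. For every tree $T$ on $V$ and every non-empty
$S\subseteq V$, we have $\Gamma(T;\one_S)\ge\kappa(|S|)$, with equality if and
only if $S$ is a cluster of $T$.
\end{lemma}

Let $w$ be a ground-truth input and set $t_0=0$. A pair of weight $t_j$ lies
inside a class of $\calP_i$ exactly when $i\le j$, so
\[
w=\sum_{i=1}^m(t_i-t_{i-1})\sum_{S\in\calP_i}\one_S .
\]
By linearity and Lemma~\ref{lem:clique}, every tree $T$ satisfies
\begin{equation}\label{eq:sum}
\Gamma(T;w)=\sum_{i=1}^m(t_i-t_{i-1})\sum_{S\in\calP_i}\Gamma(T;\one_S)
\;\ge\;\sum_{i=1}^m(t_i-t_{i-1})\sum_{S\in\calP_i}\kappa(|S|).
\end{equation}
The right-hand side does not depend on $T$. All coefficients $t_i-t_{i-1}$ are
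positive, except that the first may be zero; its only block is $V$, which is a
cluster of every tree. So equality holds if and only if every block is a cluster
of $T$. By Fact~\ref{fact:blocks}, the bound is attained, and the trees
attaining it are exactly the generating trees.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
The case $|S|=1$ is trivial, so let $|S|\ge2$. Put $a_N=|A_N\cap S|$ and
$b_N=|B_N\cap S|$, and say that $N$ \emph{splits} $S$ if both are positive. By
conditions 2 and~3, $g$ is strictly increasing in each argument. Hence
\begin{equation}\label{eq:clique}
\Gamma(T;\one_S)=\sum_{N\text{ splits }S}a_Nb_N\,g(|A_N|,|B_N|)
\;\ge\;\sum_{N\text{ splits }S}a_Nb_N\,g(a_N,b_N)=\kappa(|S|).
\end{equation}
For the last equality, delete from $T$ the nodes whose clusters miss $S$, and
suppress the nodes left with one child. The result is a tree on $S$ whose
internal nodes are the nodes that split $S$. The second sum is its cost on the
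unit-weight clique, which is $\kappa(|S|)$ by condition~1.

Equality holds in~\eqref{eq:clique} if and only if $V(N)\subseteq S$ for every
$N$ that splits $S$. If $S$ is a cluster, this is true, since all such nodes lie
in its subtree. Conversely, applying it to $N=\lca_T(S)$ gives $V(N)=S$.
\end{proof}

\begin{remark}
The proof gives the exact excess cost of any tree. For example, if $g(a,b)=a+b$,
then \eqref{eq:sum} and~\eqref{eq:clique} show that $T$ exceeds the optimum by
\[
\sum_{i=1}^m(t_i-t_{i-1})\sum_{S\in\calP_i}\;
\sum_{\{x,y\}\subseteq S}\bigl|V(\lca_T(x,y))\setminus S\bigr| .
\]
\end{remark}

\subsection{Dissimilarity Inputs}

For dissimilarities, both monotonicity requirements in Definition~\ref{def:gt}
are reversed, and $\Gamma$ is admissible if the generating trees are exactly its
\emph{maximizers}. We pass between the two settings by complementing the
weights, as in \citet[Section~4.1]{Das}.

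\begin{corollary}[\citealp{CKMM}]\label{cor:dis}
The objective $\Gamma$ is admissible for dissimilarities if and only if
conditions 1--3 of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
In either setting $\one_V$ is a ground-truth input for which every tree is
generating, so admissibility forces condition~1. Assume that condition. Let $w$
be a ground-truth input of either kind, and let $M>\max w$. Then $M\one_V-w$ is
a ground-truth input of the other kind, with the same generating trees: replace
$f$ by $\max\{M-f,0\}$ and $W$ by $M-W$. Moreover,
$\Gamma(T;M\one_V-w)=M\kappa(|V|)-\Gamma(T;w)$, so minimizers and maximizers are
exchanged. The two notions of admissibility therefore coincide.
\end{proof}

\section{Arbitrary Similarity Inputs: Recursive Sparsest Cut}\label{sec:rsc}

Now let $w$ be any input, and let $\cost(T)$ be the cost~\eqref{eq:cost} with
$g(a,b)=a+b$. The \emph{sparsity} of a partition $(A,B)$ of a set into two
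non-empty parts is $w(A,B)/(|A||B|)$. The recursive $\phi$-sparsest-cut
algorithm builds a tree from the top down. It splits each cluster of size at
least two by a partition whose sparsity is at most $\phi$ times the least
possible for that cluster.

\begin{theorem}[\citealp{CKMM}]\label{thm:rsc}
If $T$ is the output of this algorithm and $T^*$ is any tree on $V$, then
$\cost(T)\le\frac{27}{4}\phi\,\cost(T^*)$.
\end{theorem}

\begin{proof}
For a pair $e$, let $\ell(e)$ be the size of the smallest cluster of $T^*$
containing it, so that $\cost(T^*)=\sum_e w(e)\ell(e)$. For an internal node $N$
of $T$, put
\[
s(N)=\min\{|A_N|,|B_N|\},\qquad
F(N)=\bigl\{\text{pairs }e\subseteq V(N):\ \ell(e)>\tfrac23|V(N)|\bigr\}.
\]

\noindent\emph{The cost of one node.} Let $S=V(N)$ and $r=|S|$. Descend $T^*$
from the root, always entering a child with the most vertices of $S$, and stop
at the first node with at most $2r/3$ of them. Let $U$ be the set of those
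vertices. The parent of this node has more than $2r/3$ vertices of $S$. Hence
$r/3<|U|\le2r/3$, and every pair between $U$ and $S\setminus U$ is in $F(N)$. So
$(U,S\setminus U)$ has sparsity at most $w(F(N))/(2r^2/9)$. Since
$|A_N||B_N|\le r\,s(N)$, the cost of $N$ is
\begin{equation}\label{eq:node}
r\,w(A_N,B_N)\le r\,|A_N||B_N|\cdot\phi\,\frac{w(F(N))}{2r^2/9}
\le\tfrac92\,\phi\,s(N)\,w(F(N)).
\end{equation}

\noindent\emph{The charge to one pair.} Fix $e$. The nodes $N$ with $e\in F(N)$,
if there are any, all contain $e$, so they form a chain
$V(N_1)\supsetneq\dots\supsetneq V(N_k)$. Set $V(N_{k+1})=\emptyset$. Each
$V(N_{j+1})$ misses one child of $N_j$, so $s(N_j)\le|V(N_j)|-|V(N_{j+1})|$.
Therefore $\sum_j s(N_j)\le|V(N_1)|<\frac32\ell(e)$.

Summing~\eqref{eq:node} over $N$ gives
\[
\cost(T)\le\tfrac92\,\phi\sum_e w(e)\sum_{N:\,e\in F(N)}s(N)
\le\tfrac{27}{4}\,\phi\sum_e w(e)\ell(e)=\tfrac{27}{4}\,\phi\,\cost(T^*).
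\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Ando and Tsukuba(2026)]{AT}
K.~Ando and R.~Tsukuba.
\newblock Characterizing admissible objective functions for hierarchical
clustering.
\newblock arXiv:2604.23628, 2026.

\bibitem[Carlsson and M\'emoli(2010)]{CM}
G.~Carlsson and F.~M\'emoli.
\newblock Characterization, stability and convergence of hierarchical clustering
methods.
\newblock \emph{Journal of Machine Learning Research}, 11:1425--1470, 2010.

\bibitem[Charikar and Chatziafratis(2017)]{CC}
M.~Charikar and V.~Chatziafratis.
\newblock Approximate hierarchical clustering via sparsest cut and spreading
metrics.
\newblock In \emph{SODA}, 2017. Numbering as in arXiv:1609.09548.

\bibitem[Cohen-Addad et~al.(2017)]{CKMM}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
\newblock Hierarchical clustering: Objective functions and algorithms.
\newblock arXiv:1704.02147, 2017. Journal version: \emph{Journal of the ACM},
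66(4), Article~26, 2019.

\bibitem[Dasgupta(2016)]{Das}
S.~Dasgupta.
\newblock A cost function for similarity-based hierarchical clustering.
\newblock In \emph{STOC}, 2016. Numbering as in arXiv:1510.05043.

\bibitem[Johnson(1967)]{Joh}
S.~C. Johnson.
\newblock Hierarchical clustering schemes.
\newblock \emph{Psychometrika}, 32:241--254, 1967.

\bibitem[Wang and Wang(2018)]{WW}
D.~Wang and Y.~Wang.
\newblock An improved cost function for hierarchical cluster trees.
\newblock arXiv:1812.02715, 2018.

\end{thebibliography}

\end{document}
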